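# Exact Asymptotics of Overall Convex LiGME Models – An Application to Discrete-Valued Signal Estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** Linearly involved Generalized Moreau Enhanced (LiGME) regularizers are nonconvex but keep the least squares cost convex. They are built from the measurement matrix, so the existing error formulas for regularized least squares do not cover them. For Gaussian matrices, we characterize the limiting distribution of LiGME estimates, at any noise level, by two small matrix equations. No strong convexity is required, and the generalized minimax concave (GMC) estimator is a special case. We then consider an $L$-ary alphabet with $\delta$ measurements per unknown. If $\delta>1-1/L$, a suitably tuned LiGME detector has a strictly larger error exponent than every convex separable regularizer. If $\delta<1-1/L$, every tuning has an error floor. For binary signals we compute the exponent: in a square system, the 3.01 dB loss of the best convex separable regularizer drops to about 0.5 dB.

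**Keywords:** LiGME regularizer, overall convexity, discrete-valued signal estimation, state evolution, error exponent

## 1. Introduction

We study the following standard model of multiple-input multiple-output (MIMO) detection and compressed sensing.

**Problem 1.** Estimate $x^\star\in\mathbb R^N$ from
$$y=Ax^\star+\varepsilon\in\mathbb R^M. \tag{1}$$
The entries of $x^\star$ are copies of a bounded random variable $X$, those of $A$ are $\mathcal N(0,1/M)$, and those of $\varepsilon$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$. All entries are independent, and $M/N\to\delta\in(0,\infty)$. In the *discrete-valued case*, $X$ is uniform on $\mathfrak A=\{a_l:=2l-L-1\mid l=1,\dots,L\}$, where $L\ge2$.

For discrete-valued signals, Shoji, Yata, Kume and Yamada [1] applied the generalized Moreau enhancement [3], [4] to the sum-of-absolute-values (SOAV) regularizer [2]. With uniform weights and $\mathcal C:=[a_1,a_L]^N$, their detector rounds a minimizer $\hat x$ over $\mathcal C$ of
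$$\frac12\|y-Ax\|^2+\frac1L\sum_{l=1}^L\Big\{\mu\|x-a_l\mathbf 1\|_1-\min_v\Big[\mu\|v-a_l\mathbf 1\|_1+\frac\gamma2\|A(x-v)\|^2\Big]\Big\}, \tag{2}$$
where $\mu>0$ and $0<\gamma<1$. They showed how to compute a global minimizer, and their simulations show large gains over SOAV at high signal-to-noise ratio (SNR). This leaves three questions. What is the error rate of (2)? Could a better convex regularizer give the same gain? How many measurements does the gain need?

Exact error formulas are known for convex regularizers that do not depend on $A$ [5], [6], including the box relaxation [7] and SOAV [8]. The limits of such regularizers are studied in [9]. There are extensions to matrix variables and saddle problems [10]–[12], and to nonconvex separable costs [13], [14]. Model (2) differs from these. Its regularizer is a nonseparable function of $A$, and in its saddle form both minimized and maximized variables multiply $A$ from the same side. To our knowledge, no exact formula was available even for the GMC estimator [3].

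In this paper, Theorem 1 gives the limiting distribution for a class of models containing (2) and GMC. Theorem 2 shows that (2) beats all convex separable regularizers above the sampling ratio $1-1/L$ and fails below it. Theorem 3 computes the gain for binary signals. These results concern what the overall convex model achieves. Other kinds of algorithm can reach the maximum likelihood threshold in square binary systems [17].

We analyze the minimizer through approximate message passing (AMP), as in [5], with the stationary initialization of [15]. We also use sparse singular values, as in [16]. The new ingredient is a nonsymmetric monotone matrix as order parameter. Its monotonicity makes AMP converge and takes the place of strong convexity.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbf 1$ is the all-one vector, $e_j$ are the unit vectors, and $t_\pm:=\max(\pm t,0)$. $P_I$ and $\iota_I$ are the projection onto, and the indicator function of, a set $I$. $\varphi$ and $Q$ are the standard normal density and upper tail. Positive constants $c,C$ may change from line to line. Bounds on finite-size quantities hold with probability tending to one, and $N\to\infty$ is always the first limit taken.

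## 2. Preliminary

### 2.1 A class of overall convex LiGME models

**Problem 2.** Given seeds $\psi_0,\dots,\psi_K$ with $K\ge0$, put $\Psi_j(x):=\sum_n\psi_j(x_n)$ and minimize
$$J(x):=\frac12\|y-Ax\|^2+\Psi_0(x)-\sum_{l=1}^K\min_v\Big[\Psi_l(v)+\frac{\gamma_l}2\|A(x-v)\|^2\Big]. \tag{3}$$
We assume the following.

1. Each $\psi_j:\mathbb R\to[0,\infty]$ is lower semicontinuous, convex and coercive. The seeds $\psi_1,\dots,\psi_K$ are finite. The set $\operatorname{dom}\psi_0$ is a nondegenerate closed interval containing the support of $X$.
2. $\gamma_l>0$ for $l\ge1$, and $\gamma_0:=1-\sum_{l\ge1}\gamma_l>0$.
3. (No redundant seed.) For some $t>0$, the $K$ functions $x\mapsto x-\operatorname{Prox}_{t\psi_l/\gamma_l}(x)$ are linearly independent on $\operatorname{dom}\psi_0$.

**Example 1.**

(a) Model (2) has $K=L$, $\gamma_l=\gamma/L$, $\psi_l=\lambda|\cdot-a_l|$ with $\lambda:=\mu/L$, and $\psi_0=\sum_l\psi_l+\iota_{[a_1,a_L]}$. Assumption 3 holds for small $t$, because the derivatives of the $K$ functions then have disjoint nonempty supports in $(a_1,a_L)$.

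(b) The GMC model has $K=1$ and $\psi_0=\psi_1=\mu|\cdot|$.

(c) $K=0$ gives convex separable regularization.

### 2.2 Optimality condition as a monotone system

Index matrices by $0,\dots,K$ and define
$$\Gamma:=\begin{pmatrix}\gamma_0&\gamma_1&\cdots&\gamma_K\\-\gamma_1&\gamma_1&&\\\vdots&&\ddots&\\-\gamma_K&&&\gamma_K\end{pmatrix},\qquad G:=\frac{\Gamma+\Gamma^\top}2=\operatorname{diag}(\gamma_0,\dots,\gamma_K).$$
Then $\Gamma\mathbf 1=e_0$, and row $0$ of $\Gamma^{-1}$ is $(1,-1,\dots,-1)$.

Each inner minimum in (3) is a Moreau envelope evaluated at $Ax$. Hence $J-\Psi_0$ is a differentiable, $\gamma_0$-strongly convex function of $Ax$, and $J$ has minimizers. Let $\hat z_0=\hat x$ be one, and let $\hat z_l$ attain the $l$-th inner minimum at $\hat x$. Put
$$\hat w_j:=\hat z_j-x^\star,\qquad \hat r_j:=y-A\hat z_j,\qquad \hat u_j:=\sum_k\Gamma_{jk}\hat r_k,\qquad \hat p_j:=A^\top\hat u_j .$$
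The $l$-th envelope has gradient $\gamma_lA^\top A(\hat x-\hat z_l)=\hat p_l$ at $\hat x$. Fermat's rule therefore gives $\hat p_j\in\partial\Psi_j(\hat z_j)$ for all $j$.

In matrix form, $\hat P=\mathcal P(\hat Z)$ with $\mathcal P(Z):=A^\top(y\mathbf 1^\top-AZ)\Gamma^\top$. This map satisfies
$$\langle\mathcal P(Z)-\mathcal P(Z'),Z-Z'\rangle=-\sum_j\gamma_j\|A(z_j-z_j')\|^2. \tag{4}$$
Taking $Z'=x^\star\mathbf 1^\top$ yields
$$\sum_j\langle\hat p_j,\hat w_j\rangle+\sum_j\gamma_j\|A\hat w_j\|^2=\langle\varepsilon,A\hat w_0\rangle. \tag{5}$$

## 3. Exact asymptotics of LiGME models

### 3.1 Limit system

For $z\in\mathbb R^{K+1}$, write $\psi(z):=\sum_j\psi_j(z_j)$. Let $\Lambda$ be a square matrix of size $K+1$ with $S:=(\Lambda+\Lambda^\top)/2\succ0$. For each $b$, the inclusion $\Lambda(b-z)\in\partial\psi(z)$ has a unique solution $z=\mathcal Z(b)$, and $\mathcal Z$ is Lipschitz.

Given $T\succeq0$, let $\xi\sim\mathcal N(0,T)$ be independent of $X$, and set
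$$z:=\mathcal Z(X\mathbf 1+\xi),\qquad w:=z-X\mathbf 1,\qquad p:=\Lambda(\xi-w),\qquad R:=\Gamma^{-1}\Lambda .$$

**Definition 1.** Such a pair $(\Lambda,T)$ *solves the limit system* if
$$T=\sigma^2\mathbf 1\mathbf 1^\top+\frac1\delta\,\mathbb E[ww^\top],\qquad (I-R)\,T=\frac1\delta\,\mathbb E[w\xi^\top]. \tag{6}$$

### 3.2 Main theorem

**Theorem 1 (Limiting distribution).** Consider Problems 1 and 2.

(a) If $(\Lambda,T)$ solves (6), then $T\succ0$. For any choice of minimizers, the empirical distribution of
$$\big(x^\star_n,(\hat z_{j,n})_j,(\hat p_{j,n})_j\big),\qquad n=1,\dots,N,$$
converges in probability, in 2-Wasserstein distance, to the law of $(X,z,p)$. Moreover, $\langle\hat r_j,\hat r_k\rangle/M\to(RTR^\top)_{jk}$. In particular, all solutions of (6) define the same law, and
$$\|\hat x-x^\star\|^2/N\to\delta(T_{00}-\sigma^2).$$

(b) Suppose that the seeds are piecewise linear with finitely many pieces, and that $\psi_1,\dots,\psi_K$ have no piece of slope zero. Then (6) has a solution if $\delta>1$, or if $\psi_0$ has no piece of slope zero. In the remaining case, (6) has a solution unless $\|\hat u_0\|^2/N\to0$ in probability. This last assertion also holds for $K=0$ with any seed.

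*Proof.* See Appendices B and C. ∎

Define the symbol error rate (SER) as the fraction of $n$ with $|\hat x_n-x^\star_n|\ge1$, so that ties count as errors.

**Corollary 1.** For the GMC model, the conclusions of Theorem 1(a) hold for all $\delta,\sigma,\mu>0$ and $\gamma_1\in(0,1)$. For model (2), the SER converges in probability to $\mathbb P(|w_0|\ge1)$ whenever (6) is solvable.

*Proof.* Apply Theorem 1. By Step 2 of Appendix B, $z_0$ has no atom at a midpoint of the alphabet. ∎

**Remark 1.** The exception in (b) is that the smooth part of $J$ is asymptotically stationary by itself. This occurs, for example, when the box relaxation fits $y$ exactly with a whole polytope of points. For (2) it requires even $L$ and $\delta\le1$. We exclude it for the tunings in Theorems 2(b) and 3, but not for every tuning.

## 4. An application to MIMO signal detection

Consider the discrete-valued case. Put $\beta:=1-1/L$, and define
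$$P_e(\sigma):=\liminf_{N\to\infty}\mathbb E[\mathrm{SER}],\qquad \mathcal E(\sigma):=-2\sigma^2\log P_e(\sigma).$$
The matched filter bound $2\beta Q(1/\sigma)$, which no detector can beat, corresponds to $\mathcal E\to1$. An exponent $\mathcal E$ thus means a loss of $-10\log_{10}\mathcal E$ dB at high SNR.

### 4.1 Comparison with convex regularizers

**Theorem 2 (Strict gain and its threshold).**

(a) Let $\delta>\beta$. For each $\sigma$, let $\theta_\sigma:\mathbb R\to\mathbb R$ be any convex function, and let $\hat x$ minimize $\frac12\|y-Ax\|^2+\sum_n\theta_\sigma(x_n)$ over $\mathcal C$. Then
$$\limsup_{\sigma\to0}\mathcal E(\sigma)\le1-\beta/\delta .$$

(b) Let $\delta>\beta$. There are $\kappa_0,c>0$ such that, for every $\kappa\in(0,\kappa_0]$, model (2) with $\gamma=\mu=\kappa\sigma$ satisfies
$$\liminf_{\sigma\to0}\mathcal E(\sigma)\ge1-\beta/\delta+c\kappa .$$

(c) Let $\delta<\beta$. There is $c>0$ such that the minimum-norm minimizer of (2) has $P_e(\sigma)\ge c$ for all $\sigma,\mu,\gamma$.

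*Proof.* See Appendix D. ∎

Part (a) is in the spirit of [9], and the box relaxation attains its bound [7]. Part (b) therefore gives an error rate that is exponentially smaller in the SNR than that of any convex separable regularizer.

### 4.2 Exact gain for the binary alphabet

We now keep $\gamma$ fixed, as in the experiments of [1]. For $\alpha\ge0$, define the strictly convex function
$$\Delta(\alpha):=(1+\alpha^2)\big(\tfrac12+Q(\alpha)\big)-\alpha\varphi(\alpha),$$
and let $\delta_1:=\min\Delta\approx0.831$.

**Theorem 3 (Binary error exponent).** Let $L=2$, $\delta>\delta_1$ and $\gamma\in(0,1)$. Let $\mu=\mu(\sigma)$ satisfy $\sigma/\mu\to0$ and $\mu^2\log(1/\sigma)\to0$, for example $\mu=\sqrt\sigma$. Let $\alpha$ be the largest root of $\Delta(\alpha)=\delta$.

For independent standard normal $g_1,g_2,g_3$, put $g:=\varrho(g_1+g_2)+\sqrt{1-2\varrho^2}\,g_3$, where $\varrho$ is the unique solution in $[-1/\sqrt2,1/\sqrt2]$ of
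$$2\delta\varrho=\mathbb E\big[(g_1+g_2)\,g_+1_{\{g_1>\alpha\}}\big]. \tag{7}$$
Then model (2) satisfies
$$\lim_{\sigma\to0}\mathcal E(\sigma)=1-\frac1\delta\,\mathbb E\big[g_+^2\,1_{\{g_1>\alpha\}}\big]. \tag{8}$$

*Proof.* See Appendix E. ∎

The limit does not depend on $\gamma$. Evaluating the formulas gives the following approximate values.

| $\delta$ | $\alpha$ | $\varrho$ | Best convex exponent | LiGME exponent | Gain |
|---|---|---|---|---|---|
| 0.9 | 0.730 | 0.085 | 0.444 | 0.847 | 2.8 dB |
| 1.0 | 0.902 | 0.063 | 0.500 | 0.894 | 2.5 dB |
| 1.5 | 1.393 | 0.021 | 0.667 | 0.971 | 1.6 dB |

## 5. Conclusion

Overall convex LiGME models with Gaussian measurements reduce to the finite system (6). For discrete-valued signals, the enhancement improves on every convex separable regularizer, while the required sampling ratio stays at $1-1/L$. Complex and correlated channels, and the two heuristic modifications in [1], are not treated here.

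## References

[1] S. Shoji, W. Yata, K. Kume, and I. Yamada, "An LiGME regularizer of designated isolated minimizers – An application to discrete-valued signal estimation," arXiv:2503.10126.

[2] M. Nagahara, "Discrete signal reconstruction by sum of absolute values," IEEE Signal Process. Lett., vol. 22, 2015.

[3] I. Selesnick, "Sparse regularization via convex analysis," IEEE Trans. Signal Process., vol. 65, 2017.

[4] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," Inverse Problems, vol. 36, 2020.

[5] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," IEEE Trans. Inf. Theory, vol. 58, 2012.

[6] C. Thrampoulidis, E. Abbasi, and B. Hassibi, "Precise error analysis of regularized M-estimators in high dimensions," IEEE Trans. Inf. Theory, vol. 64, 2018.

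[7] C. Thrampoulidis, W. Xu, and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," IEEE Trans. Signal Process., vol. 66, 2018.

[8] R. Hayakawa and K. Hayashi, "Asymptotic performance of discrete-valued vector reconstruction via box-constrained optimization with sum of $\ell_1$ regularizers," IEEE Trans. Signal Process., vol. 68, 2020.

[9] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," Ann. Statist., vol. 50, 2022.

[10] B. Loureiro et al., "Learning Gaussian mixtures with generalised linear models: Precise asymptotics in high-dimensions," NeurIPS, 2021.

[11] M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand, "State evolution beyond first-order methods I," arXiv:2507.19611.

[12] "A convex Gaussian min-max theorem for matrix variables," arXiv:2612.44434.

[13] M. Vilucchio et al., "Asymptotics of non-convex generalized linear models in high-dimensions," arXiv:2502.20003.

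[14] S. X. Liu, T. Adhikari, and P. Pandit, "Precise asymptotics of non-convex M-estimators," arXiv:2611.30798.

[15] D. Donoho and A. Montanari, "High dimensional robust M-estimation: Asymptotic variance via approximate message passing," Probab. Theory Relat. Fields, vol. 166, 2016.

[16] L. Miolane and A. Montanari, "The distribution of the Lasso," Ann. Statist., vol. 49, 2021.

[17] D. Papailiopoulos, "Polynomial-time MIMO detection at the maximum-likelihood threshold," arXiv:2609.19405.

[18] A. Javanmard and A. Montanari, "State evolution for general approximate message passing algorithms," Inf. Inference, vol. 2, 2013.

[19] C. Gerbelot and R. Berthier, "Graph-based approximate message passing iterations," Inf. Inference, vol. 12, 2023.

[20] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," Lecture Notes in Math., vol. 1317, 1988.

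[21] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," IEEE Trans. Electron. Comput., vol. 14, 1965.

## Appendix A: Known facts

We use $\|A\|_{\rm op}\le C$ throughout.

**Fact 1 (State evolution [18], [19]).** Let $f:\mathbb R\times\mathbb R^d\to\mathbb R^d$ be Lipschitz. Let $E\in\mathbb R^{M\times d}$ and $\Xi^0\in\mathbb R^{N\times d}$ have i.i.d. centered Gaussian rows, those of $E$ with covariance $T_0$. Let $A,x^\star,E,\Xi^0$ be independent. With $Y^{-1}=0$ and $f$ acting on rows, iterate
$$W^t=f(x^\star,\Xi^t),\qquad Y^t=E-AW^t+Y^{t-1}O_t^\top,\qquad \Xi^{t+1}=W^t+A^\top Y^t,$$
where $O_t=\delta^{-1}\mathbb E\,\partial_\xi f(X,\xi^t)$. Here $(\xi^t)$ is a centered Gaussian sequence independent of $X$, each term having nonsingular covariance. The term $\xi^0$ has the law of a row of $\Xi^0$ and is independent of the others. With $w^t=f(X,\xi^t)$,
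$$\mathbb E[\xi^{s+1}(\xi^{t+1})^\top]=T_0+\delta^{-1}\mathbb E[w^s(w^t)^\top].$$
Then the empirical law of the rows of $(x^\star,\Xi^0,\dots,\Xi^t)$ converges in probability, in 2-Wasserstein distance, to the law of $(X,\xi^0,\dots,\xi^t)$. Also $(Y^s)^\top Y^t/M\to\mathbb E[\xi^{s+1}(\xi^{t+1})^\top]$.

**Fact 2 (Gordon's inequality [20], [6]).** Let $X$ take finitely many values. Let $I(x)$ be closed intervals with $\mathbb E\operatorname{dist}^2(g,I(X))<\delta$, where $g$ is an independent standard normal. Then, for all $d\in\mathbb R^N$ and $s\in\mathbb R$,
$$\big\|\sqrt M\,Ad+s\varepsilon/\sigma\big\|+\sum_n\sup_{q\in I(x^\star_n)}qd_n\ \ge\ c\sqrt N\,\|(d,s)\|.$$

For the normal cones of $[a_1,a_L]$, the expectation equals $\beta$. Hence, if $\delta>\beta$, then for all $x\in\mathcal C$,
$$\|A(x-x^\star)\|\ge c\|x-x^\star\|,\qquad \|y-Ax\|\ge c\sigma\sqrt N. \tag{A.1}$$

**Fact 3 (Sparse singular values; cf. [16]).** For each $f<\delta$ there is $C$ such that, for all $d\in\mathbb R^N$ and all index sets $U$ with $|U|\le fN$,
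$$\|d\|\le C\big(\|Ad\|+\|d_{U^c}\|_1/\sqrt N\big).$$

*Proof.* Fix $f'\in(f,\delta)$. For a fixed unit vector, $\mathbb P(\|Ad\|\le t)\le(Ct)^M$. The $f'N$-sparse unit vectors have a $t$-net of size at most $2^N(3/t)^{f'N}$. For a small constant $t$, a union bound gives $\|Ad\|\ge t\|d\|$ for all $f'N$-sparse $d$. Now add to $U$ the indices of the $(f'-f)N$ largest entries of $d_{U^c}$. The remaining part of $d$ has norm at most $C\|d_{U^c}\|_1/\sqrt N$. ∎

## Appendix B: Proof of Theorem 1(a)

**Step 1: $T\succ0$.** Let $V:=\operatorname{ran}T$. The first equation in (6) gives $\mathbf 1\in V$, and $w\in V$ almost surely. Since $X\mathbf 1+\xi$ has support $V$, continuity gives $\mathcal Z(V)\subset V$. The second equation gives $RV\subset V$, so $R^{-1}V=V$.

Take $t$ from Assumption 3 and $x$ in the interior of $\operatorname{dom}\psi_0$. For a suitable $s\in\mathbb R$, the vector $z^\circ:=(x,(\operatorname{Prox}_{t\psi_l/\gamma_l}(x))_l)$ is the unique solution of $t^{-1}\Gamma(s\mathbf 1-z)\in\partial\psi(z)$. Thus $z^\circ$ is the unique fixed point of
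$$\Phi(z):=\mathcal Z\big(z+t^{-1}R^{-1}(s\mathbf 1-z)\big),$$
and $\Phi$ maps $V$ into $V$.

If $z=\theta\Phi(z)$ with $\theta\in[0,1]$, then $\zeta:=\Phi(z)$ satisfies
$$st^{-1}\Gamma\mathbf 1-\big(\theta t^{-1}\Gamma+(1-\theta)\Lambda\big)\zeta\in\partial\psi(\zeta).$$
Strong monotonicity bounds $\zeta$ uniformly in $\theta$. Schaefer's fixed point theorem on $V$ now gives $z^\circ\in V$. By Assumption 3, the vectors $x\mathbf 1-z^\circ$ span $\{0\}\times\mathbb R^K$. Hence $V=\mathbb R^{K+1}$.

For use in Appendix C, let $(6)_\eta$ denote (6) with $\sigma^2\mathbf 1\mathbf 1^\top$ replaced by $T_0:=\sigma^2\mathbf 1\mathbf 1^\top+\eta I$, and $\psi$ replaced by $\psi^\eta:=\psi+\frac\eta2\|\cdot\|^2$. Steps 2 and 3 hold for all $\eta\in[0,1]$.

**Step 2: A Jacobian inequality.** Let $H$ be the Jacobian of $\mathcal Z$ at $X\mathbf 1+\xi$, and let $D:=H\Lambda^{-1}$. The matrix $D$ is monotone, being a Jacobian of the monotone map $(\Lambda+\partial\psi^\eta)^{-1}$. Stein's lemma and (6) give
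$$\mathbb EH=\delta(I-R),\qquad\text{that is,}\qquad\Lambda^{-1}=\Gamma^{-1}+\delta^{-1}\mathbb ED. \tag{B.1}$$
Thus $h^\top\Lambda^{-1}h\ge c\|h\|^2$, with $c$ depending only on $\Gamma$. It follows that
$$\|\Lambda\|\le C,\qquad \|\Lambda^\top h\|^2\le C\,h^\top\Lambda h. \tag{B.2}$$

Monotonicity of $\partial\psi^\eta$ gives $(Hh)^\top\Lambda(h-Hh)\ge0$. Take expectations and use $\Lambda=\Gamma R$ to obtain
$$S\succeq R^\top GR+\delta^{-1}\mathbb E[H^\top SH]. \tag{B.3}$$

Now let $\eta=0$, and let $\mathcal S_j$ be the set of slopes of the affine pieces of $\psi_j$. If $p_j\in\mathcal S_j$, then $z_j$ can move in at least one direction without changing $p$. So $He_j=e_j$ almost surely on this event. Testing (B.3) with $e_j$, and using $Re_j\ne0$, gives
$$\mathbb P(p_j\in\mathcal S_j)<\delta. \tag{B.4}$$
Row $j$ of $H$ vanishes almost everywhere on a level set of $z_j$. Hence $z_j$ has no atom inside an affine piece of $\psi_j$.

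**Step 3: Approximate solutions.** Apply Fact 1 with $f(x,\xi)=\mathcal Z(x\mathbf 1+\xi)-x\mathbf 1$ and $\xi^0\sim\mathcal N(0,T)$. Take $E=\varepsilon\mathbf 1^\top+\sqrt\eta\,E'$, where $E'$ is standard Gaussian. By induction, $\xi^t\sim\mathcal N(0,T)$ and $O_t=I-R$ for all $t$.

Put $d\xi:=\xi^t-\xi^{t-1}$, $dw:=w^t-w^{t-1}$ and $C_t:=\mathbb E[d\xi\,d\xi^\top]$. Fact 1 gives $\mathbb E[dw\,dw^\top]=\delta C_{t+1}$, and Stein's lemma gives $\mathbb E[dw\,d\xi^\top]=\delta(I-R)C_t$. Since $dw^\top\Lambda(d\xi-dw)\ge0$, we get
$$\operatorname{tr}(SC_{t+1})\le\operatorname{tr}(SC_t)-\operatorname{tr}(R^\top GR\,C_t).$$
As $R^\top GR\succ0$, the matrices $C_t$ tend to zero geometrically. Therefore $\|W^t-W^{t-1}\|$ and $\|Y^t-Y^{t-1}\|$ are $o_t(1)\sqrt N$.

Set $Z^t:=x^\star\mathbf 1^\top+W^t$ and $P^t:=(\Xi^t-W^t)\Lambda^\top$. Then $P^t\in\partial\psi^\eta(Z^t)$ row by row, and the rows of $(x^\star,Z^t,P^t)$ have limit law $(X,z,p)$. The iteration gives
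$$E-AW^t=Y^{t-1}R^\top+(Y^t-Y^{t-1}),\qquad A^\top Y^{t-1}=\Xi^t-W^{t-1}. \tag{B.5}$$
Hence $\|P^t-A^\top(E-AW^t)\Gamma^\top\|=o_t(1)\sqrt N$. Also, the Gram matrix of $(E-AW^t)/\sqrt M$ is $RTR^\top+o_t(1)$.

**Step 4: Stability.** We have $\langle\hat p_j,\hat w_j\rangle\ge\Psi_j(\hat z_j)-\Psi_j(x^\star)$. So (5) and coercivity give $\|A\hat w_j\|^2+\|\hat w_j\|_1\le CN$, and Fact 3 gives $\|\hat Z\|\le C\sqrt N$.

Suppose that $P\in\partial\psi(Z)$ row by row, $\|Z\|\le C\sqrt N$, and $\|P-\mathcal P(Z)\|\le e\sqrt N$. Then $\langle\hat P-P,\hat Z-Z\rangle\ge0$ and (4) imply
$$\|A(\hat Z-Z)\|^2\le CeN. \tag{B.6}$$
Apply this to $Z^t$ with $\eta=0$. It shows that $\|A(\hat Z-Z^t)\|$ and $\|\hat P-P^t\|$ are $o_t(1)\sqrt N$. This proves the assertion on the residuals.

It remains to bound $\hat Z-Z^t$. By (B.4), fix $f$ with $\mathbb P(p_j\in\mathcal S_j)<f<\delta$. Let $s>0$. Let $B_\theta$ consist of the points $(a,b)$ in the graph of $\partial\psi_j$ for which the graph contains some $(a',b')$ with $|a'-a|\ge s$ and $|b'-b|\le\theta$. By monotonicity we may require $|a'-a|=s$. So $B_\theta$ is closed, and $\bigcap_{\theta>0}B_\theta\subset\mathbb R\times\mathcal S_j$. Choose $\theta>0$ with $\mathbb P((z_j,p_j)\in B_\theta)<f$.

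If $|\hat z_{j,n}-z^t_{j,n}|\ge s$, then either $(z^t_{j,n},p^t_{j,n})\in B_\theta$ or $|\hat p_{j,n}-p^t_{j,n}|>\theta$. For large $t$, there are thus at most $fN$ such indices. Fact 3 gives
$$\|\hat z_j-z_j^t\|\le C\,(s+o_t(1))\sqrt N,$$
with $C$ independent of $s$. Let $t\to\infty$ and then $s\to0$. ∎

## Appendix C: Proof of Theorem 1(b)

**Step 1: $(6)_\eta$ is solvable for $\eta>0$.** Fix $B>0$. Consider the compact convex set of pairs $(\Omega,T)$ with
$$\Omega+\Omega^\top\succeq0,\qquad \|\Omega\|_{\rm op}\le1/(\delta\eta),\qquad T\succeq T_0,\qquad \operatorname{tr}(T-T_0)\le B.$$
Put $\Lambda:=(\Gamma^{-1}+\Omega)^{-1}$. Map the pair to $(\delta^{-1}\mathbb ED,\ T_0+\theta\delta^{-1}\mathbb E[ww^\top])$, where $\theta\le1$ is the largest factor that respects the trace bound. This is a self-map, and it is continuous because $\mathbb ED=\mathbb E[w\xi^\top]T^{-1}\Lambda^{-1}$. Brouwer's theorem gives a fixed point.

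At the fixed point, (B.1) and (B.2) hold, and
$$\mathbb E[w^\top\Lambda\xi]=\delta\operatorname{tr}\big((S-R^\top GR)T\big),\qquad \mathbb E[w^\top\Lambda w]\ge\delta\operatorname{tr}\big(S(T-T_0)\big).$$
Since $w^\top\Lambda(\xi-w)\ge\psi^\eta(z)-\psi^\eta(X\mathbf 1)$, we obtain
$$\delta\operatorname{tr}(R^\top GR\,T)+\mathbb E\psi^\eta(z)\le\delta\operatorname{tr}(ST_0)+\mathbb E\psi^\eta(X\mathbf 1)\le C. \tag{C.1}$$
We have $\|R^{-1}\|\le C/\eta$, so $\operatorname{tr}T$ is bounded independently of $B$. For large $B$ this forces $\theta=1$, and the pair solves $(6)_\eta$.

**Step 2: Uniform bounds.** By (C.1), (B.5) and coercivity, $\|AW^t\|^2+\|W^t\|_1\le CN$ for large $t$. Fact 3 gives $\mathbb E\|w\|^2\le C$, so $\|T\|\le C$ uniformly in $\eta$.

Now apply (B.6) to $Z^t$ and $P^t-\eta Z^t$, for which $e\le C\sqrt\eta$ when $t$ is large. Together with (B.2), this gives
$$\|\hat u_0\|/\sqrt M\le(\Lambda T\Lambda^\top)_{00}^{1/2}+C\eta^{1/4}\le C\big(\Lambda_{00}^{1/2}+\eta^{1/4}\big). \tag{C.2}$$

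**Step 3: Piecewise linear seeds.** Let $F$ be the random set of indices $j$ for which $z_j$ is interior to a piece of $\psi_j$. Put $f_j:=\mathbb P(j\in F)$ and $\nu_j:=1-f_j/\delta$. Differentiating the inclusion that defines $\mathcal Z$ shows that, almost surely, $D$ is $(\Lambda_{FF}+\eta I)^{-1}$ padded with zeros.

**Claim 1.** Every solution of $(6)_\eta$ with $\eta\in[0,1]$ satisfies
$$S\succeq\operatorname{diag}\big(\gamma_j(\nu_j)_+\big),\qquad \nu_j\Lambda_{jj}\ge(Re_j)^\top G(Re_j)-C\sqrt\eta. \tag{C.3}$$

*Proof.* Suppose $S\succeq\operatorname{diag}(s_j)$ with all $s_j>0$. Given $h$, put $m:=(I-R)h=\mathbb E[Hh]/\delta$. The variable $(Hh)_j$ vanishes unless $j\in F$. So (B.3) and the Cauchy–Schwarz inequality give
$$h^\top Sh\ge\sum_j\Big[\gamma_j(h_j-m_j)^2+\frac{\delta s_jm_j^2}{f_j}\Big]\ge\sum_j\frac{h_j^2}{1/\gamma_j+f_j/(\delta s_j)},$$
where $m_j=0$ and the fraction is omitted if $f_j=0$. We may therefore replace $1/s_j$ by $1/\gamma_j+(f_j/\delta)/s_j$. Iterating proves the first inequality.

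If $j\in F$, then $He_j=e_j-\eta De_j$, and $(De_j)^\top S(De_j)\le D_{jj}\le1/\eta$ when $\eta>0$. Hence $(He_j)^\top S(He_j)\ge\Lambda_{jj}-C\sqrt\eta$. Testing (B.3) with $e_j$ proves the second inequality. ∎

**Step 4: The limit $\eta\to0$.** Take a sequence $\eta\to0$ along which $\Lambda$ and $T$ converge. If the limit of $S$ is positive definite, dominated convergence gives a solution of (6). For $K=0$, the only alternative is $\Lambda\to0$, and then (C.2) gives $\|\hat u_0\|^2/N\to0$.

For piecewise linear seeds, let the $\nu_j$ converge as well. By (C.3), it suffices that every limit $\nu_j$ is positive. This is immediate if $\delta>1$. Otherwise there are two cases for each $j$.

- If $\lim\Lambda_{jj}>0$, then $\lim Re_j\ne0$. So $\lim\nu_j>0$ by (C.3).
- If $\Lambda_{jj}\to0$, then $p_j\to0$ in $L^2$ by (B.2). On $\{j\in F\}$, the number $p_j-\eta z_j$ is a slope of $\psi_j$. So $f_j\to0$ unless zero is such a slope.

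Thus failure requires $\delta\le1$, a piece of $\psi_0$ with slope zero, and $\Lambda_{00}\to0$. In that case (C.2) gives $\|\hat u_0\|^2/N\to0$. ∎

## Appendix D: Proof of Theorem 2

### Part (a)

Here $K=0$ and $\hat u_0=y-A\hat x$. By (A.1) and Theorem 1(b), (6) has a solution $(\Lambda,\tau^2)$.

The entries of $\hat x+\hat p_0/\Lambda$ have limit law $X+\xi$, jointly with $X$. Let $m:=a_1+1$ and $s\in\partial\psi_0(m)$. An entry above $m+s/\Lambda$ forces $\hat x_n\ge m$, and an entry below it forces $\hat x_n\le m$. Considering $X=a_1$ if $s\le0$, and $X=a_2$ otherwise, gives $P_e\ge Q(1/\tau)/L$.

The function $b\mapsto b-\mathcal Z(b)$ is nondecreasing. Let $s_k$ be its value at $a_k+1$. When $|\xi|\le1$, we have $w_+\ge(\xi-s_k)_+$ if $X=a_k$, and $w_-\ge(\xi-s_k)_-$ if $X=a_{k+1}$. Hence
$$\delta(\tau^2-\sigma^2)=\mathbb Ew^2\ge\frac1L\sum_{k=1}^{L-1}\mathbb E\big[(\xi-s_k)^2;|\xi|\le1\big]\ge\beta\,\mathbb E[\xi^2;|\xi|\le1].$$
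Along any sequence $\sigma\to0$ with $\tau\to0$, this gives $\sigma^2/\tau^2\le1-\beta/\delta+o(1)$. If $\tau$ stays bounded away from zero, then $\mathcal E\to0$. ∎

### Part (b)

Here $\gamma_l=\lambda=\kappa\sigma/L$. Constants depend only on $\delta$ and $L$, and $\kappa,\sigma$ are small.

**Step 1: A priori bounds.** Comparing $\hat z_l$ with $v=a_l\mathbf 1$ in the inner problem gives
$$\|\hat z_l-a_l\mathbf 1\|_1+\tfrac12\|A(\hat x-\hat z_l)\|^2\le CN.$$
So $\|\hat u_l\|\le C\lambda\sqrt N$, and $\|\hat w_l\|\le C\sqrt N$ by Fact 3. Next,
$$\Big\langle A\hat w_0,\ \varepsilon-A\hat w_0+\sum_l\hat u_l\Big\rangle=\langle\hat w_0,\hat p_0\rangle\ge-L\lambda\|\hat w_0\|_1 .$$
With (A.1), this gives $\|\hat w_0\|\le C\sigma\sqrt N$. Also $\|\hat u_0\|\ge\|\hat r_0\|-C\lambda\sqrt N\ge c\sigma\sqrt N$. Hence (6) has a solution, with
$$\sigma^2\le T_{00}\le C\sigma^2,\qquad T_{ll}\le C,\qquad (\Lambda T\Lambda^\top)_{00}\ge c\sigma^2 .$$

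**Step 2: The shape of $\Lambda$.** Put $\tilde\Lambda:=G^{-1/2}\Lambda G^{-1/2}$. The matrix $G^{-1/2}\Gamma G^{-1/2}$ is the identity plus a skew matrix, and its squared operator norm is $1/\gamma_0$. So (C.3) gives
$$\nu_j\le\tilde\Lambda_{jj},\qquad \gamma_0\|\tilde\Lambda e_j\|^2\le\nu_j\tilde\Lambda_{jj}.$$
These imply $\tilde\Lambda_{jj}\le\nu_j/\gamma_0$ and $\tilde\Lambda=\operatorname{diag}(\nu_j)+O(\sqrt\lambda)$. In particular $\Lambda_{0l},\Lambda_{l0}=O(\lambda)$, and in $L^2$,
$$p_l/\lambda=\nu_l(\xi_l-w_l)+O(\sigma+\sqrt\lambda). \tag{D.1}$$

Step 1 now gives $c\sigma\le C\nu_0\sigma+C\lambda$, so $\nu_0\ge c$. Since $|p_l|=\lambda$ on $\{l\in F\}$, (D.1) gives $\delta(1-\nu_l)\le C(\nu_l+\sigma+\sqrt\lambda)^2$. So $\nu_l\ge c$ as well.

Put $k_j:=(\Lambda^{-1})_{0j}$. Then $k_0>0$ and $|k_j|\le C$. For every $F\supset\{0,l\}$, the Neumann series gives
$$\big((\tilde\Lambda_{FF})^{-1}\big)_{0l}=-\tilde\Lambda_{0l}/(\tilde\Lambda_{00}\tilde\Lambda_{ll})+O(\lambda).$$
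Hence $D_{0l}=k_l1_{\{0,l\in F\}}+O(\sqrt\lambda)$. Entry $(0,l)$ of (B.1) becomes
$$k_l\big(1-\mathbb P(0,l\in F)/\delta\big)=-1+O(\sqrt\lambda).$$
The bracket lies in $[\nu_0,1]$, so $k_l\le-1/2$.

**Step 3: Expansion of the squared error.** Write $p_0$ as the sum of $p_0'\in\partial(\sum_l\psi_l)(z_0)$ and a normal vector of the box. From $\xi-w=\Lambda^{-1}p$ we get
$$z_0=P_{[a_1,a_L]}(X+\xi_0-q),\qquad q:=k_0p_0'+\sum_lk_lp_l=O(\lambda). \tag{D.2}$$
Let $\Pi_X$ be the projection onto the tangent cone of $[a_1,a_L]$ at $X$, and put $\pi:=\Pi_X(\xi_0)$. Then $|w_0|\le|\Pi_X(\xi_0-q)|$. The function $\Pi_X^2$ has the Lipschitz derivative $2\Pi_X$, so
$$\mathbb Ew_0^2\le\beta T_{00}-2\,\mathbb E[\pi q]+C\lambda^2. \tag{D.3}$$

When $\pi\ne0$, let $s$ be the slope of $\psi_0$ next to $X$ on the side of $\xi_0$. If $|\xi_0|>|q|$, then $z_0$ lies on that side, so $\pi p_0'\ge\pi s$. Otherwise $|\pi|\le C\lambda$. Moreover $\mathbb E[\pi s]=0$, because the two endpoints of each piece contribute opposite amounts. Therefore $\mathbb E[\pi p_0']\ge-C\lambda^2$.

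**Step 4: $\mathbb E[\pi p_l]\le-c\sigma\lambda$.** It suffices to show that every sequence $(\kappa,\sigma)\to0$ has a subsequence along which $\mathbb E[\pi p_l]/(\sigma\lambda)$ has a negative limit.

Choose the subsequence so that $\nu_l$ converges, and so that $(\xi_0/\sigma,\xi_l)$ converges in law to a Gaussian pair $(\bar\xi_0,\bar\xi_l)$ with covariance $\chi$. By (D.2), $w_0/\sigma$ converges to $\bar\pi:=\Pi_X(\bar\xi_0)$. By (D.1), $w_l$ converges to
$$\bar w_l:=\bar\xi_l-P_{[-1/\nu_l,1/\nu_l]}(X-a_l+\bar\xi_l).$$
Both limits hold in $L^2$ under a suitable coupling. Entry $(0,l)$ of the first equation in (6) gives $\delta\chi=\mathbb E[\bar\pi\bar w_l]$, and Stein's lemma gives $\mathbb E[\bar\pi\bar\xi_l]=\beta\chi$. By (D.1), the limit in question is $-\nu_l(\delta-\beta)\chi$.

It remains to prove $\chi>0$. The conditional mean $\mathbb E[\bar\pi|X]$ is positive at $a_1$, takes the opposite value at $a_L$, and vanishes elsewhere. Also $\mathbb E[\bar w_l|X]$ has the sign of $a_l-X$. So the product of these conditional means has positive expectation.

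Given $X$, the variables $\bar\pi$ and $\bar w_l$ are nondecreasing 1-Lipschitz functions of $\bar\xi_0$ and $\bar\xi_l$. If $\chi\le0$, the Gaussian covariance identity gives
$$\mathbb E\operatorname{Cov}(\bar\pi,\bar w_l\mid X)\ge\chi\,\mathbb E\,\Pi_X'(\bar\xi_0)=\beta\chi .$$
Then $\delta\chi>\beta\chi$, which contradicts $\delta>\beta$ and $\chi\le0$.

**Step 5: Conclusion.** Steps 2–4 and (D.3) give
$$\delta(T_{00}-\sigma^2)\le\beta T_{00}-c\sigma\lambda+C\lambda^2 .$$
For small $\kappa$, it follows that $T_{00}\le\sigma^2(\delta-c\kappa)/(\delta-\beta)$. By (D.2) and Corollary 1, $P_e\le2Q\big((1-C\lambda)/\sqrt{T_{00}}\big)$. This proves (b). ∎

### Part (c)

We count regions of a hyperplane arrangement, as in [21]. Fix $A$. All minimizers of (2) have the same image $b=A\hat x$, and they form the set $\operatorname{argmin}\{\Psi_0(x)\mid Ax=b\}$. Its minimum-norm element is the limit, as $\rho\downarrow0$, of
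$$x^\rho:=\operatorname{argmin}\{\Psi_0(x)+\tfrac\rho2\|x\|^2\mid Ax=b\}.$$
As $y$ varies, only finitely many patterns $(\operatorname{sgn}(\hat x_n-m))_{n,m}$ occur, where $m$ ranges over the midpoints of the alphabet. Choose one $y$ for each pattern. Then choose one $\rho>0$ so small that each corresponding $x^\rho$ preserves all nonzero signs.

There is a multiplier $u\in\mathbb R^M$ with $(A^\top u)_n\in\partial\psi_0(x_n^\rho)+\rho x_n^\rho$. A nonzero $x_n^\rho-m$ has the sign of $(A^\top u)_n-\psi_0'(m)-\rho m$. These affine functions of $u$ define $N$ families of $L-1$ parallel hyperplanes. Each region of the arrangement specifies a vector in $\mathfrak A^N$. Deletion and restriction bound the number of regions by
$$\sum_{i\le M}\binom Ni(L-1)^i=L^N\,\mathbb P(\operatorname{Bin}(N,\beta)\le M)\le L^Ne^{-cN}.$$

Move $u$ slightly into a region. The resulting vector agrees with $x^\star$ wherever $|\hat x_n-x^\star_n|<1$. So $x^\star$ lies within Hamming distance $N\cdot\mathrm{SER}$ of a list of at most $L^Ne^{-cN}$ vectors, and this list is independent of $x^\star$. For small $c'>0$, Hamming balls of radius $c'N$ have at most $e^{cN/2}$ points. Hence $\mathbb P(\mathrm{SER}\le c')\to0$. ∎

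## Appendix E: Proof of Theorem 3

Here $\lambda=\mu/2$, and $\psi_0$ is constant on $[-1,1]$. Constants depend only on $\delta$ and $\gamma$. Put $I_l(x):=\partial|\cdot-a_l|(x)$. A direct calculation gives $\Delta(\alpha)=\mathbb E\operatorname{dist}^2(g,\alpha I_l(X))$ for standard normal $g$.

**Step 1: Solvability and nondegeneracy.** Since $\delta>\delta_1$, Fact 2 and monotonicity of $\partial\psi_l$ give
$$c\sqrt N\|\hat w_l\|\le\sqrt M\|A\hat w_l\|+C\lambda^{-1}\langle\hat p_l,\hat w_l\rangle,\qquad l=1,2,$$
with the same $C$ for both $l$. Add these, and use (5), $\langle\hat p_0,\hat w_0\rangle\ge0$ and (A.1). This yields $\|\hat w_j\|\le C\lambda\sqrt N$ for all $j$.

Call $n$ *good* if $\max_j|\hat w_{j,n}|<2$. All but $O(\lambda^2N)$ indices are good. At a good index, $\hat p_{2,n}=-\lambda$ if $x_n^\star=-1$, and $\hat p_{1,n}=\lambda$ if $x^\star_n=1$. So the margin $\hat m_n:=x_n^\star(\hat p_{1,n}+\hat p_{2,n})$ is nonnegative there. From $A^\top\hat r_0=\hat p_0-\hat p_1-\hat p_2$ we get
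$$\sum_n|\hat w_{0,n}|\,\hat m_n+\|A\hat w_0\|^2\le\langle\varepsilon,A\hat w_0\rangle. \tag{E.1}$$
The indices that are not good contribute $O(\lambda^3N)$ to the sum. Hence $\|\hat r_0\|=o(\lambda)\sqrt N$, and consequently
$$\|A^\top\hat u_1-\lambda\mathbf 1\|\le C\|\hat u_0\|+o(\lambda)\sqrt N. \tag{E.2}$$

Suppose $\delta\le1$. Project onto the eigenvectors of $A^\top A$ with eigenvalue below $\theta^2$. By the Marchenko–Pastur law and rotational invariance, the projection of $\mathbf 1$ has norm at least $c\sqrt{\theta N}$. The projection of $A^\top\hat u_1$ has norm at most $C\theta\lambda\sqrt N$. With a small constant $\theta$, (E.2) gives $\|\hat u_0\|\ge c\lambda\sqrt N$.

Thus (6) is solvable for every $\delta>\delta_1$ and small $\sigma$, and $\|T\|\le C\lambda^2$. By (B.2) and (C.3),
$$(\Lambda T\Lambda^\top)_{jj}\le C\lambda^2\Lambda_{jj}\le C\lambda^2\nu_j .$$
The left side is $\lim\|\hat u_j\|^2/M$. It is at least $c\lambda^2$ for $j=1,2$, because $|\hat p_{j,n}|=\lambda$ at a positive fraction of the indices. The same bound holds for $j=0$ if $\delta\le1$, while $\nu_0\ge1-1/\delta$ if $\delta>1$. Hence all $\nu_j\ge c$, and $S\succeq cI$.

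Therefore $\mathcal Z$ is uniformly Lipschitz, and $\|w\|\le C(\|\xi\|+\lambda)$. The *good event* $\{\max_j|w_j|<2\}$ fails with probability $O(e^{-c/\lambda^2})=o(\sigma^2)$. Put $m:=X(p_1+p_2)$. Using (E.1) again, with Theorem 1 and (A.1), we obtain
$$\mathbb Ew_0^2+\mathbb E[|w_0|m;\text{good}]+\operatorname{Var}\big((R\xi)_0\big)\le C\sigma^2. \tag{E.3}$$

**Step 2: The inner variables.** Take a subsequence along which $\Lambda$ and the covariance of $(\xi_0/\sigma,\xi_1/\lambda,\xi_2/\lambda)$ converge, and couple the Gaussian vectors so that they converge. On the good event, $w/\lambda$ solves the defining inclusion with $\psi$ replaced by the directional derivative of $\psi/\lambda$ at $X\mathbf 1$. Hence $(\xi,w,p)/\lambda$ has an $L^2$ limit $(\bar\xi,\bar w,\bar p)$. It satisfies $\bar p_l\in I_l(X)$ and $\bar p_l\bar w_l=\max_{q\in I_l(X)}q\bar w_l$.

Fix $l\in\{1,2\}$ and put $h:=(\Lambda\bar\xi)_l$. By (E.3), $h=\gamma_l(R\bar\xi)_l$. Let $\varsigma^2:=\operatorname{Var}h$ and $\tau^2:=\operatorname{Var}\bar\xi_l$. System (6) gives
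$$\mathbb E\bar w_l^2=\delta\tau^2,\qquad \mathbb E(h-\bar p_l)^2=\delta\varsigma^2,\qquad \mathbb E[\bar w_l\bar\xi_l]=\delta\tau^2-\frac\delta{\gamma_l}\mathbb E[h\bar\xi_l].$$
Also $\langle\hat w_l,\hat p_l\rangle=\gamma_l\langle\varepsilon-\hat r_l,\hat r_l-\hat r_0\rangle$, so Theorem 1 gives $\mathbb E[\bar w_l\bar p_l]=-\delta\varsigma^2/\gamma_l$. Since $\bar p_l\not\equiv0$, we have $\varsigma>0$, and then $\tau>0$.

Put $\alpha':=1/\varsigma$. The second displayed identity shows $\Delta(\alpha')\le\delta$. Let $w^\circ:=\bar\xi_l-P_{\alpha'\tau I_l(X)}(\bar\xi_l)$. Using $\mathbb E[h\bar\xi_l]\le\varsigma\tau$, we obtain
$$\delta\tau^2\le\mathbb E[\bar w_l(\bar\xi_l-\alpha'\tau\bar p_l)]\le\mathbb E[\bar w_lw^\circ]\le\tau^2\sqrt{\delta\Delta(\alpha')}\le\delta\tau^2 .$$
So equality holds throughout. With $g_l:=\bar\xi_l/\tau$, this means
$$\Delta(\alpha')=\delta,\qquad \bar w_l=\tau\big(g_l-P_{\alpha'I_l(X)}(g_l)\big),\qquad \bar p_l=P_{I_l(X)}(g_l/\alpha'). \tag{E.4}$$

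Next, $\frac12+Q(\alpha')=\mathbb P(\bar w_l\ne0)\le\liminf f_l<\delta$. The identity $\Delta(a)-\frac12-Q(a)=a\Delta'(a)/2$ gives $\Delta'(\alpha')>0$. Hence $\alpha'=\alpha$.

Finally, entry $(1,2)$ of the first equation in (6), together with (E.4), gives $\delta\,\mathbb E[g_1g_2]=2Q(\alpha)\,\mathbb E[g_1g_2]$. Since $2Q(\alpha)<\delta$, the variables $g_1$ and $g_2$ are independent.

**Step 3: The estimate.** Put $k_l:=(\Lambda^{-1})_{0l}$ and $b:=\lambda(k_1-k_2)$. Formula (D.2) holds with $p_0'=0$. On the good event it reads
$$w_0=\begin{cases}(\xi_0-b+k_1m)_+,&X=-1,\\-(-\xi_0+b+k_2m)_+,&X=1.\end{cases}$$
Let $U_-:=\{X=-1,\ g_1>\alpha\}$ and $U_+:=\{X=1,\ g_2<-\alpha\}$.

- On $U_-\cup U_+$, (E.4) shows that $m=0$ with probability tending to one. Since $\mathbb Ew_0^2\le C\sigma^2$, the ratio $b/\sigma$ is bounded.
- On the complement, $m/\lambda$ has an almost surely positive limit. By (E.3) and $\sigma/\lambda\to0$, we get $w_0/\sigma\to0$ in probability there. This also forces $k_l\lambda/\sigma$ to be bounded above.

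Consequently $|w_0|\le|\xi_0|+C\sigma$ on the good event. Write the limit of $\xi_0/\sigma$ as $tg$, where $t\ge1$ and $g$ is standard normal. Along a further subsequence, $b/\sigma\to\bar b$ and, in $L^2$,
$$w_0/\sigma\to(tg-\bar b)_+1_{U_-}-(-tg+\bar b)_+1_{U_+}.$$

The model is invariant under changing all signs and exchanging the two inner variables. By Theorem 1(a), so is the limit law. Hence $\mathbb Ew_0=0$ and $\mathbb E[gg_1]=\mathbb E[gg_2]=:\varrho$. These imply
$$\mathbb E[(tg-\bar b)_+;g_1>\alpha]=\mathbb E[(tg+\bar b)_+;g_1>\alpha],$$
so $\bar b=0$.

Now divide entry $(0,1)$ of the first equation in (6) by $\sigma\lambda$, and insert (E.4). After applying the symmetry to the term on $U_+$, we get
$$\delta\varrho=\tfrac12\mathbb E\big[(g_1-\alpha)g_+1_{\{g_1>\alpha\}}\big]+\tfrac12\mathbb E\big[(g_2+\alpha)g_+1_{\{g_1>\alpha\}}\big],$$
which is (7). Entry $(0,0)$ gives
$$t^2=1+\delta^{-1}t^2\,\mathbb E\big[g_+^21_{\{g_1>\alpha\}}\big],$$
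so $1/t^2$ is the right side of (8).

**Step 4: Uniqueness and the exponent.** Let $f(\varrho):=\mathbb P(g>0,g_1>\alpha)$. By Stein's lemma, half of the right side of (7) equals
$$\varrho f(\varrho)+\tfrac12\varphi(\alpha)\,\mathbb E\big(\varrho\alpha+\sqrt{1-\varrho^2}\,g_3\big)_+ .$$
Here $f'(\varrho)$ is the joint density of $(g,g_1)$ at $(0,\alpha)$. The derivative of the displayed expression in $\varrho$ is at most
$$f+\tfrac12|\varrho|f'+\tfrac12\alpha\varphi(\alpha)\le\tfrac12+\tfrac1{4\pi}+\tfrac12\varphi(1)<\delta_1 .$$
So (7) has only one solution, and $T_{00}/\sigma^2\to t^2$ without passing to subsequences.

Finally, (D.2) and Corollary 1 give
$$Q\Big(\frac{1+C\lambda}{\sqrt{T_{00}}}\Big)\le P_e(\sigma)\le Q\Big(\frac{1-C\lambda}{\sqrt{T_{00}}}\Big).$$
Hence $\mathcal E(\sigma)\to1/t^2$, which is (8). ∎
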